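# A short proof of the linear relaxation bounds for POMDPs and weakly coupled POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Parmentier formulate the search for a memoryless policy of a partially observable Markov decision process (POMDP) as a mixed integer linear program. Their main theorem on this program says that its linear relaxation is the fully observed problem, and that the relaxation still bounds every history-dependent policy after their valid inequalities are added. We prove the full theorem from two observations. When the policy variables are set to the unconditional law of the action, the McCormick constraints become the elementary bounds on the probability of an intersection. And once the past is fixed, every policy is memoryless, so the valid inequalities reduce to Bayes' rule. The same proof gives the weakly coupled version. We also show that the lower bound they state for the value of their history-dependent policy is false, and we prove a corrected version.

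***Keywords—*** POMDP, linear relaxation, McCormick inequalities, weakly coupled dynamic programs

## 1 Introduction

An operator who schedules maintenance from sensor readings never sees the true wear of the equipment. The best decision may depend on all past readings, while a *memoryless* rule, which uses only the latest one, is much easier to store and apply. To certify that such a rule loses little, one needs a computable upper bound on the value of all history-dependent policies.

Cohen and Parmentier [2] obtain the rule and the bound from one mixed integer linear program (MILP). By their Theorem 4, its linear relaxation is equivalent to the fully observed Markov decision process (MDP), and its strengthened relaxation bounds the history-dependent optimum. We regard this as the main theorem of [2]. With its weakly coupled version, their Theorem 5, it certifies the gaps to the history-dependent optimum reported there, and it reappears as Theorem 4 of [3].

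The proof in [2, Appendix B] has four parts. An induction identifies the solutions of a nonlinear program. A separate computation shows that the added inequalities are valid for memoryless policies. The McCormick constraints are then checked one at a time, with the policy variables set to the conditional law of the action given the observation, and with a special case for null observations. Finally, history-dependent policies are handled through sums over whole trajectories and quotients of such sums.

Two other approaches are close. The earlier paper [1] obtains the unstrengthened bound from the junction tree theory of influence diagrams of Parmentier et al. [8]. Hauskrecht's fast informed bound [6] amounts to revealing the state with a delay of one period [7], which is also the information that the valid inequalities allow. It is proved by comparing Bellman operators, and using it here would require a further argument connecting those operators to the linear program.

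Our contributions are the following.

1. We prove Theorem 4 of [2] in full, without quotients, case distinctions, Bellman equations or graphical models. The main simplification is to choose policy variables that *ignore the observation*. All the McCormick constraints are then Boole–Fréchet inequalities [4], and this one choice serves both halves of the theorem.
2. We deduce Theorem 5 of [2] by enlarging one conditioning variable.
3. Theorem 10 of [2] concerns the history-dependent policy that is that paper's main algorithmic contribution. It cannot be proved as stated, because its lower bound fails on an instance with two components and two periods. We prove its other assertions. Under additional assumptions on the resources, we recover the lower bound up to an error of order $\sqrt M$ for $M$ components, and this order is optimal.

Several ingredients are borrowed. The probabilistic reading of the McCormick inequalities is classical in the study of correlation polytopes [9]. The conditional independence behind the valid inequalities is due to [1, 2], and we only shorten its verification. Losses of order $\sqrt M$ for re-solving policies are known in the fully observed case [5], and our corrected bound adapts the telescoping and variance argument used in that setting.

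Section 2 fixes the model. Sections 3 and 4 state the results for generic and weakly coupled POMDPs. Their proofs are in Appendices A and B, and the counterexamples are in Appendix C. No proof uses a result of [1, 2, 3].

## 2 POMDPs and weakly coupled POMDPs

### 2.1 Background on POMDPs

Fix a horizon $T$ and finite nonempty sets $\mathcal X_S,\mathcal X_O,\mathcal X_A$ of states, observations and actions. A policy $\pi$ assigns a distribution $\pi^t(\cdot|H_t)$ on actions to each history $H_t=(O_1,A_1,\dots,A_{t-1},O_t)$. The variables are drawn in the order $S_1,O_1,A_1,S_2,\dots,S_{T+1}$. Conditionally on all earlier draws,
$$
S_1\sim p(\cdot),\qquad O_t\sim p(\cdot|S_t),\qquad A_t\sim\pi^t(\cdot|H_t),\qquad S_{t+1}\sim p(\cdot|S_t,A_t).
$$
The value of $\pi$ is $\mathbb E\sum_{t=1}^T r(S_t,A_t,S_{t+1})$, and $v^*_{\rm his}$ is the largest value of a policy.

A policy is *memoryless* if it has the form $\pi^t(a|H_t)=\delta^t_{a|O_t}$. We write $\Delta_{\rm ml}$ for the set of such arrays $\delta$, and $v^*_{\rm ml}$ for their largest value.

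### 2.2 Weakly coupled POMDPs

A weakly coupled POMDP has $M$ components. Component $m$ is a POMDP with spaces $\mathcal X^m_S,\mathcal X^m_O,\mathcal X^m_A$, probabilities $p^m$ and reward $r^m$. States and observations of the system are $M$-tuples. Its initial, emission and transition probabilities are the products of those of the components, and its reward is the sum of theirs. Its action space, assumed nonempty, is
$$
\mathcal X_A=\Big\{(a^1,\dots,a^M)\in\prod_m\mathcal X_A^m:\ \sum_m D^m(a^m)\le b\Big\},
$$
where $D^m(a)\in\mathbb R^q$ is a vector of resource consumptions and $b\in\mathbb R^q$ is the budget.

## 3 Integer programming for POMDPs

### 3.1 The nonlinear program and its linearization

We recall the formulations of [2]. All variables are nonnegative, and $\delta$ ranges over $\Delta_{\rm ml}$. A bullet in place of an index means summation over that index. Every program maximizes
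$$
\sum_{t=1}^T\sum_{s,a,s'}r(s,a,s')\,x^t_{sas'}.
$$
The flow constraints are
$$
x^1_{s\bullet\bullet}=p(s),\qquad x^{t+1}_{s\bullet\bullet}=x^t_{\bullet\bullet s}\quad(t<T),\qquad x^t_{sas'}=p(s'|s,a)\,x^t_{sa\bullet}. \tag{1}
$$
Observations and the policy enter through
$$
\mu^t_{s\bullet a}=x^t_{sa\bullet}, \tag{2}
$$
$$
\mu^t_{soa}=\delta^t_{a|o}\,p(o|s)\,\mu^t_{s\bullet\bullet}. \tag{3}
$$
The McCormick linearization of (3) is
$$
p(o|s)\mu^t_{s\bullet\bullet}+\delta^t_{a|o}-1\ \le\ \mu^t_{soa}\ \le\ \min\big\{p(o|s)\mu^t_{s\bullet\bullet},\ \delta^t_{a|o}\big\}. \tag{4}
$$

### 3.2 Valid inequalities

The strengthened formulation adds, for $2\le t\le T$, variables $\eta^t_{s'a'soa}$ subject to
$$
\eta^t_{\bullet\bullet soa}=\mu^t_{soa}, \tag{5a}
$$
$$
\eta^t_{s'a'so\bullet}=p(o|s)\,x^{t-1}_{s'a's}, \tag{5b}
$$
$$
\eta^t_{s'a'soa}=p(s|s',a',o)\,\eta^t_{s'a'\bullet oa}. \tag{5c}
$$
The constants in (5c) come from Bayes' rule,
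$$
p(s|s',a')\,p(o|s)=p(s|s',a',o)\sum_{\bar s}p(\bar s|s',a')\,p(o|\bar s). \tag{6}
$$
When the sum vanishes, (6) holds for any choice of the constants.

The four programs to be compared are listed below. In [2], the three families $x,\mu,\eta$ are all denoted by $\mu$.

| Program | Constraints | Optimal value |
|---|---|---|
| MDP approximation | (1) | $v^*_{\rm MDP}$ |
| Nonlinear program | (1), (2), (3) | $z^*$ |
| Linear relaxation $\rm R$ | (1), (2), (4) | $z^*_{\rm R}$ |
| Strengthened relaxation $\rm R^c$ | (1), (2), (4), (5) | $z^*_{\rm R^c}$ |

The MILP is $\rm R$ with $\delta$ binary.

### 3.3 Strength of the relaxations

**Theorem 1** (Cohen and Parmentier [2, Theorem 4]). *A feasible solution $(x,\mu,\delta)$ of $\rm R$ is optimal if and only if $x$ is optimal for the MDP approximation. Moreover,*
$$
z^*=v^*_{\rm ml}\ \le\ v^*_{\rm his}\ \le\ z^*_{\rm R^c}\ \le\ z^*_{\rm R}=v^*_{\rm MDP}.
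$$

In the relaxations, $\delta$ appears only in (4), so it need not resemble the policy that produced $\mu$. The following lemma uses this freedom.

**Lemma 2.** *Suppose that $(x,\mu)$ satisfies (1), (2) and*
$$
\mu^t_{so\bullet}=p(o|s)\,\mu^t_{s\bullet\bullet}. \tag{7}
$$
*Then $\delta^t_{a|o}:=\mu^t_{\bullet\bullet a}$ defines an element of $\Delta_{\rm ml}$ for which (4) holds.*

## 4 Integer programming for weakly coupled POMDPs

### 4.1 The approximate integer program

The program $\rm IP$ of [2, Section 4.1] takes a solution $(x^m,\mu^m,\delta^m)$ of the MILP of each component. It maximizes the sum of their objectives subject to
$$
\sum_m\sum_{a\in\mathcal X_A^m}D^m(a)\,x^{t,m}_{\bullet a\bullet}\le b\qquad(1\le t\le T). \tag{8}
$$
Let $z_{\rm IP}$ be its value and $z_{\rm R}$ the value of its linear relaxation. Let $z_{\rm R^c}$ be the value of that relaxation with (5) imposed on each component. In this section, $v^*_{\rm MDP}$ and $v^*_{\rm his}$ refer to the whole system.

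### 4.2 Strength of the linear relaxation

**Theorem 3** (Cohen and Parmentier [2, Theorem 5]). *Every feasible solution of the MDP approximation of the system yields a feasible solution of the linear relaxation of $\rm IP$ with the same value. Moreover,*
$$
v^*_{\rm MDP}\le z_{\rm R}\qquad\text{and}\qquad v^*_{\rm his}\le z_{\rm R^c}\le z_{\rm R}.
$$

### 4.3 The history-dependent policy

Call a *plan* a choice of one deterministic memoryless policy for each component, using only that component's observation. A plan is *admissible* if its expected total consumption is at most $b$ in every period. The program $\rm IP$ finds a best admissible plan (see the remark ending Appendix A).

The policy $\pi^{\rm IP}$ of [2, Section 4.5] solves this problem again at each time $t$, over the periods $t,\dots,T$. Each component starts from its current observation and from the conditional law of its state given $H_t$. The policy plays the first action of the plan found, with ties broken by any fixed rule. Let $\nu_{\rm IP}$ be its value.

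Theorem 10 of [2] asserts that $\pi^{\rm IP}$ is feasible and that $z_{\rm IP}\le\nu_{\rm IP}\le v^*_{\rm his}$. Appendix C refutes the first inequality. The following statement holds instead.

**Theorem 4.**

*(i) The policy $\pi^{\rm IP}$ takes its actions in $\mathcal X_A$, and $\nu_{\rm IP}\le v^*_{\rm his}$.*

*(ii) Suppose that every $D^m(a)$ lies in $[0,1]^q$, that each component has an idle action with zero consumption, and that $b_j\ge\gamma M$ for all $j$ and some $\gamma>0$. If each $r^m$ takes values in an interval of length $\rho$, then*
$$
\nu_{\rm IP}\ \ge\ z_{\rm IP}-\rho\,q\,T^3\Big(1+\frac{\sqrt M}{2\gamma}\Big).
$$

Appendix C also shows that the order $\sqrt M$ cannot be improved, by this or any other feasible policy.

## 5 Conclusion

Both relaxation theorems follow from the bounds on the probability of an intersection and from Bayes' rule. The claimed guarantee for the re-solving policy fails because a budget met in expectation need not be met after conditioning. Under the assumptions of Theorem 4(ii), the resulting loss per component vanishes as $M$ grows with the other parameters fixed.

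## References

[1] V. Cohen and A. Parmentier. Linear programming for decision processes with partial information. arXiv:1811.08880, 2018.

[2] V. Cohen and A. Parmentier. Integer programming for weakly coupled stochastic dynamic programs with partial information. arXiv:2012.00645, December 2020.

[3] V. Cohen and A. Parmentier. Future memories are not needed for large classes of POMDPs. arXiv:2205.02580, 2022.

[4] M. Fréchet. Généralisation du théorème des probabilités totales. *Fundamenta Mathematicae*, 25:379–387, 1935.

[5] N. Gast, B. Gaujal, and C. Yan. Reoptimization nearly solves weakly coupled Markov decision processes. arXiv:2211.01961.

[6] M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 13:33–94, 2000.

[7] M. Krale, W. Koops, S. Junges, T. D. Simão, and N. Jansen. Tighter value-function approximations for POMDPs. arXiv:2502.06523, 2025.

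[8] A. Parmentier, V. Cohen, V. Leclère, G. Obozinski, and J. Salmon. Integer programming on the junction tree polytope for influence diagrams. *INFORMS Journal on Optimization*, 2(3):209–228, 2020.

[9] I. Pitowsky. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50:395–414, 1991.

## A Proofs of Section 3

*Proof of Lemma 2.* The first two equations of (1), summed over $s$, show that every $x^t$ has total mass 1. By (2), $\mu^t$ is therefore a probability distribution, and so $\delta\in\Delta_{\rm ml}$.

Under $\mu^t$, let $E$ be the event that the state and observation are $(s,o)$, and let $F$ be the event that the action is $a$. By (7), constraint (4) reads
$$
\mathbb P(E)+\mathbb P(F)-1\le\mathbb P(E\cap F)\le\min\{\mathbb P(E),\mathbb P(F)\},
$$
which is true of any two events. ∎

*Proof of Theorem 1.*

**Step 1: $\rm R$ is equivalent to the MDP approximation.** If $x$ satisfies (1), then $\mu^t_{soa}:=p(o|s)\,x^t_{sa\bullet}$ satisfies (2) and (7), and Lemma 2 completes $(x,\mu)$ to a solution of $\rm R$. Conversely, the constraints of $\rm R$ include (1). The two programs thus maximize the same function over the same vectors $x$. This proves the statement on optimal solutions and the equality $z^*_{\rm R}=v^*_{\rm MDP}$.

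**Step 2: $v^*_{\rm his}\le z^*_{\rm R^c}$.** Given a policy $\pi$, let $x^t$, $\mu^t$ and $\eta^t$ be the laws of
$$
(S_t,A_t,S_{t+1}),\qquad(S_t,O_t,A_t),\qquad(S_{t-1},A_{t-1},S_t,O_t,A_t).
$$
The objective at $x$ is the value of $\pi$. Equations (1), (2), (5a) and (7) hold, since each one either computes the same marginal in two ways or restates how a state or an observation is drawn. Lemma 2 supplies $\delta$ satisfying (4). Only (5b) and (5c) remain.

Fix $t\ge2$ and let $Z=(S_u,O_u,A_u)_{u<t}$. Given $Z$, the action is drawn by the memoryless rule $d_Z(a|o):=\pi^t(a|H_{t-1},A_{t-1},o)$, so
$$
\mathbb P(S_t=s,O_t=o,A_t=a\mid Z)=p(s|S_{t-1},A_{t-1})\,p(o|s)\,d_Z(a|o). \tag{9}
$$
Taking expectations on the event $\{S_{t-1}=s',A_{t-1}=a'\}$ gives
$$
\eta^t_{s'a'soa}=p(s|s',a')\,p(o|s)\,y_{s'a'oa},\qquad\text{where}\quad y_{s'a'oa}:=\mathbb E\big[\mathbf 1_{\{S_{t-1}=s',\,A_{t-1}=a'\}}\,d_Z(a|o)\big].
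$$
Since $y_{s'a'o\bullet}=x^{t-1}_{s'a'\bullet}$, summing over $a$ and using (1) gives (5b). Since $y_{s'a'oa}$ does not depend on $s$, multiplying (6) by it gives (5c).

**Step 3: the remaining relations.** Adding constraints cannot raise a maximum, so $z^*_{\rm R^c}\le z^*_{\rm R}$. Memoryless policies are policies, so $v^*_{\rm ml}\le v^*_{\rm his}$.

For fixed $\delta$, equations (1)–(3) have at most one solution. Indeed, (1) and (2) give $\mu^t_{s\bullet\bullet}$ from $p$ or from $x^{t-1}$, then (3) gives $\mu^t$, and then (2) and (1) give $x^t$. The laws of Step 2 under the memoryless policy $\delta$ are a solution. Hence $z^*=v^*_{\rm ml}$. ∎

*Remark.* For binary $\delta$, (4) is equivalent to (3), because $0\le p(o|s)\mu^t_{s\bullet\bullet}\le1$. By Step 3, the solutions of the MILP are therefore the deterministic memoryless policies together with their laws. The value of $\delta$ is affine in each distribution $\delta^t_{\cdot|o}$, so these can be made deterministic one at a time without loss. Thus $z^*$ is also the value of the MILP.

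## B Proofs of Section 4

*Proof of Theorem 3.* Let $x$ satisfy (1) for the system, and let $x^{t,m}$ be the marginal of $x^t$ on component $m$. Summing (1) over the other coordinates gives (1) for $x^m$, because the initial and transition probabilities of the other components sum to 1. Averaging $\sum_mD^m(a^m)\le b$ under $x^t$ gives (8). The objective is preserved because rewards add. Step 1 of Appendix A completes each $x^m$ to a solution of the relaxation of its component. This proves the first assertion and $v^*_{\rm MDP}\le z_{\rm R}$.

Now let $x$ come from a policy of the system, and define $x^m,\mu^m,\eta^m$ as in Step 2 from the variables of component $m$. The previous paragraph gives (1), (8) and the objective value. Equations (2), (5a) and (7) hold as before, and Lemma 2 supplies $\delta^m$.

For (5b) and (5c), let $Z$ consist of all the variables of the system before period $t$, together with $(O^n_t)_{n\ne m}$. Given the earlier periods, the pairs $(S^n_t,O^n_t)$ are independent, so these additional observations do not change the law of $(S^m_t,O^m_t)$. Moreover, $Z$ and $O^m_t$ determine $H_t$. Hence (9) holds for component $m$, with $d_Z$ the $m$-th marginal of $\pi^t$, and the rest of Step 2 applies unchanged. Therefore $v^*_{\rm his}\le z_{\rm R^c}$. Dropping (5) gives $z_{\rm R^c}\le z_{\rm R}$. ∎

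*Proof of Theorem 4.* For a fixed history, the joint probability of that history and a state trajectory is a constant times one factor per component. So, given $H_t$, the states $S^m_t$ are independent, and the law of each depends only on the history of its own component.

(i) Repeating a fixed element of $\mathcal X_A$ is an admissible plan, so every program solved by the policy is feasible. The current observation is known, so the first action of a plan is not random. Admissibility in the current period then says that this action lies in $\mathcal X_A$. Thus $\pi^{\rm IP}$ is a feasible policy, and $\nu_{\rm IP}\le v^*_{\rm his}$.

(ii) Run $\pi^{\rm IP}$. Let $\sigma_t$ be the plan found at time $t$, let $W_t$ be its value, and let $R_t$ be the reward of period $t$. Let $\sigma_0$ be an optimal plan of $\rm IP$, and set $W_0=z_{\rm IP}$, $R_0=0$ and $H_0=\varnothing$.

Fix $0\le t<T$, and evaluate the periods $t+1,\dots,T$ of $\sigma_t$ from the history $H_{t+1}$. Let $J$ be the resulting value. Let $C^m_{uj}\in[0,1]$ be the resulting expected consumption of resource $j$ by component $m$ in period $u>t$. The tower property gives
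$$
W_t=\mathbb E[R_t+J\mid H_t],\qquad \mathbb E\Big[\sum_mC^m_{uj}\ \Big|\ H_t\Big]\le b_j.
$$
Given $H_t$, the variable $C^m_{uj}$ is a function of $O^m_{t+1}$. These observations are conditionally independent, because $H_t$ determines the action played. The conditional variance of $\sum_mC^m_{uj}$ is therefore at most $M/4$. By Cauchy–Schwarz, the excess $e_{uj}:=(\sum_mC^m_{uj}-b_j)^+$ satisfies $\mathbb E\,e_{uj}\le\sqrt M/2$.

For each pair $(u,j)$ with $e_{uj}>0$, select the
$$
k=\Big\lceil\frac{M e_{uj}}{b_j+e_{uj}}\Big\rceil\le\min\Big\{M,\ 1+\frac{e_{uj}}\gamma\Big\}
$$
components with the largest $C^m_{uj}$. Together they consume at least $\frac kM(b_j+e_{uj})\ge e_{uj}$. Make every selected component idle in all remaining periods. This removes every excess and increases no consumption, so the modified plan is admissible at time $t+1$.

There are at most $qT$ pairs $(u,j)$, and each selected component loses at most $\rho T$. Since $W_{t+1}$ is the best admissible value,
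$$
\mathbb E W_{t+1}\ \ge\ \mathbb E J-\varepsilon\ =\ \mathbb EW_t-\mathbb ER_t-\varepsilon,\qquad\text{where}\quad\varepsilon:=\rho qT^2\Big(1+\frac{\sqrt M}{2\gamma}\Big).
$$
Summing over $t=0,\dots,T-1$ and using $\mathbb EW_T=\mathbb ER_T$ gives $\nu_{\rm IP}\ge z_{\rm IP}-T\varepsilon$. ∎

## C Examples where $z_{\rm IP}>v^*_{\rm his}$

Let $M$ be even and $T=2$. Each component has states and actions in $\{0,1\}$ and is fully observed. It starts in state 0, and each later state is a fair coin, whatever the previous state and action. Its reward is $r^m(s,a,s')=sa$. The linking constraint is $\sum_ma^m\le M/2$.

The plan in which each component plays its observation consumes nothing in period 1, and $M/2$ in expectation in period 2. It is admissible and has value $M/2$, so $z_{\rm IP}\ge M/2$.

A feasible policy earns nothing in period 1. In period 2 it earns at most $\min\{B,M/2\}$, where $B=\sum_mS^m_2$ is binomial with parameters $M$ and $1/2$. For $M=2$ this gives
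$$
\nu_{\rm IP}\le v^*_{\rm his}\le\tfrac34<1\le z_{\rm IP},
$$
which contradicts [2, Theorem 10]. The induction in [2, Appendix D] needs the remainder of an admissible plan to stay admissible after the next observation. Here, after the observation $(1,1)$, the plan asks for two units while only one is available.

For general even $M$, the symmetry of $B$ and the standard asymptotics of its mean absolute deviation give
$$
z_{\rm IP}-v^*_{\rm his}\ \ge\ \tfrac12\,\mathbb E\,\big|B-\tfrac M2\big|\ \sim\ \sqrt{\frac M{8\pi}}.
$$
These instances satisfy the assumptions of Theorem 4(ii) with $\rho=q=1$ and $\gamma=1/2$. The order $\sqrt M$ in that theorem is therefore optimal.
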